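# Gradient complexity of distributed gradient-span Frank–Wolfe solvers for convex sums of non-convex samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many sample gradients a distributed Frank–Wolfe solver needs. Each of $m$ agents holds $n$ smooth sample losses. The local averages are convex, while individual losses need not be. The DstoFW algorithm of Jiang, Zeng, Xie, Sun and Chen reaches accuracy $\epsilon$ in this setting with $\mathcal O(n^{3/4}/\epsilon)$ gradients per agent. We consider all *gradient-span methods*, which pass only combinations of sample gradients to the linear oracle and evaluate only combinations of its answers. For $m\le n$ and small $\epsilon$, every such method needs $\Omega\big(\sqrt{n/m}/(\epsilon\log(1/\epsilon))\big)$ gradients per agent on average, even if linear oracle calls and communication are free. The same bound holds for arbitrary randomized algorithms with feasible queries on a high-dimensional $l_1$ ball, provided that the inner product defining smoothness is undisclosed and the oracle may make arbitrarily small errors. Conversely, a new sampling rule lets DstoFW match the bound up to the logarithm, when the mixing matrix is positive semidefinite with spectral gap at least $\sqrt{m/n}$.

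## I. Introduction

Constrained finite-sum problems are often spread over a network, with constraint sets on which linear minimization is much cheaper than projection. Frank–Wolfe (FW) methods suit these problems. When local datasets are large, their running time is dominated by calls to the incremental first-order oracle (IFO), which evaluates one sample loss and its gradient. It is therefore useful to know how far the number of these calls can be reduced.

Several upper bounds are available. Write $N=mn$ and $\kappa=L\bar\rho^2/\epsilon$, where $L$ is the smoothness constant and $\bar\rho$ bounds the diameter of the constraint set. Decentralized FW with gradient tracking was developed in [2], and variance-reduced FW methods in [3], [4]. DstoFW [1] combines gradient tracking with the SPIDER estimator [5] and uses $\mathcal O(n^{3/4}/\epsilon)$ IFO calls per agent for convex local functions. Its authors propose momentum or Nesterov acceleration as a route to faster rates. The centralized Sarah FW method [6] uses $\tilde{\mathcal O}(N+\sqrt N\kappa)$ calls in total, also allowing non-convex samples. That paper asks whether FW-type methods can achieve an accelerated dependence on $\kappa$.

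The lower bounds known to us leave these questions open. One group counts calls to the linear optimization oracle (LO). It includes the $\Omega(\kappa)$ bound of [7], [8] and recent results for strongly convex sets [9], [10]. These bounds do not grow with the number of samples. Neither does the obstruction to acceleration under $l_\infty$-smoothness in [11].

A second group counts IFO calls for methods that may take Euclidean gradient steps. The bounds are of order $\sqrt{N\kappa}$ for convex samples [12] and $N^{3/4}\sqrt\kappa$ for convex sums under mean-squared smoothness [13]. The latter is nearly attained in [14]. Both are far below $\sqrt N\kappa$ when $\kappa\gg\sqrt N$. The recent bounds of [15], [16] address non-convex stationarity and Polyak–Łojasiewicz objectives.

We close this gap, up to a logarithm, for the family to which DstoFW and Sarah FW belong. The contributions are the following.

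1. For $m\le n$ and $\kappa$ at least a large constant times $\sqrt N$, we prove that every gradient-span method needs
$$\Omega\Big(\frac{\sqrt N\,\kappa}{\log(\kappa/\sqrt N)}\Big)$$
IFO calls in total. The example has convex local functions and indefinite quadratic samples. It works for every tie-breaking rule of the LO.
2. We prove the same bound on a high-dimensional $l_1$ ball for all randomized algorithms with feasible queries. Here the algorithm is not told the inner product in which $L$ and $\bar\rho$ are measured, and the IFO has an arbitrarily small positive error tolerance. DstoFW needs neither that inner product nor exact answers.
3. We change only the batch sizes and epoch length of DstoFW. For small $\epsilon$ this gives $\mathcal O(\sqrt{n/m}\,\kappa)$ calls per agent, if the mixing matrix is positive semidefinite with spectral gap at least $\sqrt{m/n}$.

The first two items are the main results. The order of the rate in the third is that of [6]. We also recall that it has been reported for a decentralized variant with several gossip rounds per iteration, called DVRGTFW.

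Our example starts from the quadratic on a simplex used in [7], [8]. Spreading a signal of relative size $N^{-1/2}$ over all samples is the idea of dense weak hiding [15]. We also use the dyadic factorization of partial sums, familiar from [17]. The new step is a constraint set on which the sampling error makes the LO prefer useless vertices until a quarter of the data has been read again.

Section II specifies the problem and the algorithms. Section III states the results, Section IV proves them, and Section V concludes. Two estimates for the upper bound are proved in the Appendix.

### A. Mathematical notations and multi-agent graphs

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Gradients are treated as linear forms. The symbol $\|\cdot\|$ denotes an inner-product norm on points and its dual norm on gradients. It is the standard Euclidean norm unless stated otherwise.

The network has a symmetric doubly stochastic mixing matrix $W$. We put $\lambda=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2$ and $\chi=1/(1-\lambda)$.

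## II. Problem description and algorithm design

Consider
$$
\min_{x\in\Omega}F(x),\qquad F=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1n\sum_{j=1}^n f_{i,j}, \tag{1}
$$
with optimal value $F^*$. All agents start at the origin, which belongs to $\Omega$. An IFO call $(i,j,x)$ returns $f_{i,j}(x)$ and $\nabla f_{i,j}(x)$. An LO call with a nonzero linear form returns an arbitrary minimizer of that form over $\Omega$. The zero form returns the origin.

**Definition 2.1.** List the oracle calls of all agents in the order in which they occur. A *gradient-span method* obeys three rules.

- Every IFO query point is a linear combination of earlier LO answers.
- Every LO input is a linear combination of earlier sample gradients.
- The output lies in $\Omega$ and is a linear combination of LO answers.

The indices and coefficients are unrestricted. They may be random or adaptive, and may even depend on full knowledge of the instance.

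DstoFW [1] is such a method. It starts from $x_i^1=0$ and $d_i^1=v_i^1=\nabla f_i(0)$, uses $\gamma_k=2/(k+1)$, and repeats the following steps.

*Consensus and Frank–Wolfe step:*
$$
u_i^k=\mathrm{LO}(d_i^k),\qquad x_i^{k+1}=(1-\gamma_k)\sum_l W_{il}x_l^k+\gamma_ku_i^k. \tag{2}
$$

*Variance reduction step:* If $q$ divides $k+1$, set $v_i^{k+1}=\nabla f_i(x_i^{k+1})$. Otherwise set
$$
v_i^{k+1}=v_i^k+\frac1{|S_i^k|}\sum_{j\in S_i^k}\big[\nabla f_{i,j}(x_i^{k+1})-\nabla f_{i,j}(x_i^k)\big]. \tag{3}
$$

*Gradient tracking step:*
$$
d_i^{k+1}=\sum_l W_{il}\,(d_l^k+v_l^{k+1}-v_l^k). \tag{4}
$$

**Remark 2.1.** Definition 2.1 covers (2)–(4) with any step sizes, sampling rule and network. It also covers the SVRG, SAGA and SARAH estimators, gradient momentum, extrapolation of iterates, line searches, away steps and fully corrective steps. It excludes conditional gradient sliding [18], which adds multiples of iterates to the LO input. It also excludes coordinatewise quantization of gradients.

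**Table I. IFO calls divided by $m$, for convex $F$**

| Result | Calls per agent | Scope |
|---|---|---|
| DstoFW [1] | $\mathcal O(n^{3/4}/\epsilon)$ | gradient-span; network-dependent constant |
| Sarah FW [6] | $\tilde{\mathcal O}(n+\sqrt{n/m}\,\kappa)$ | gradient-span; centralized |
| Sliding [18] | $\mathcal O(n\sqrt\kappa)$ | uses the inner product; centralized |
| Lower bound [13] | $\Omega(n^{3/4}m^{-1/4}\sqrt\kappa)$ | Euclidean span methods; mean-squared smoothness |
| **Corollary 3.1(1)** | $\Omega\big(\sqrt{n/m}\,\kappa/\log(\kappa/\sqrt N)\big)$ | all gradient-span methods; $m\le n$; large $\kappa$ |
| **Corollary 3.1(2)** | $\mathcal O(\sqrt{n/m}\,\kappa)$ | DstoFW; $W\succeq0$; $\chi\le\sqrt{n/m}$; large $\kappa$ |

## III. Complexity results

We state all results here and prove them in Section IV.

**Assumption 3.1.** The set $\Omega$ is convex and compact, with diameter at most $\bar\rho$.

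**Assumption 3.2.** Every $f_{i,j}$ has an $L$-Lipschitz gradient, and every $f_i$ is convex.

These are the conditions on the problem used in the convex analysis of [1]. For an integer budget $B\ge0$ of IFO calls over the whole network, define
$$
P=1+\frac BN,\qquad \mathcal E(B)=\frac{L\bar\rho^2}{20000\,P\,\big(m+\sqrt N\log_2(2P)\big)}. \tag{5}
$$

**Theorem 3.1.** For all $m,n\ge1$, $B\ge0$ and $L,\bar\rho>0$, there are a centrally symmetric polytope $\Omega$ of dimension $\mathcal O(N+B)$ and quadratics $f_{i,j}$ that satisfy Assumptions 3.1 and 3.2 and have the following property. Every run of a gradient-span method with at most $B$ IFO calls returns a point $\hat x$ with
$$F(\hat x)-F^*\ge\mathcal E(B).$$
The numbers of LO calls and communication rounds are unrestricted. All sample gradients agree at the origin and have norm at most $L\bar\rho$ on $\Omega$.

The next theorem removes the span restriction. Call an IFO *$\delta$-accurate* if its function value and each coordinate of its gradient have error at most $\delta$.

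**Theorem 3.2.** Fix $m,n,B,L,\bar\rho$ as above and any $\delta>0$. There is a dimension $d$ such that the following holds for $\Omega=\{x\in\mathbb R^d:\|x\|_1\le1\}$. Take any randomized algorithm that makes at most $B$ IFO calls at points of $\Omega$ and returns $\hat x\in\Omega$. Then there are an inner-product norm on $\mathbb R^d$, quadratics $f_{i,j}$ and a deterministic $\delta$-accurate IFO such that Assumptions 3.1 and 3.2 hold in that norm and
$$\Pr\big[F(\hat x)-F^*\ge\mathcal E(B)\big]\ge0.9.$$

**Remark 3.1.** If only $F$ is required to be convex, the term $m$ in (5) can be replaced by $1$. Apply the theorems to one agent with $N$ samples, and then divide the samples among $m$ agents.

For the upper bound we use the following network condition and sampling rule.

**Assumption 3.3.** The matrix $W$ is positive semidefinite and $\lambda<1$.

On a connected network, this can be arranged by replacing $W$ with its average with the identity matrix.

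**Sampling Rule A.** Put $b=\lceil\sqrt{n/m}/\chi\rceil$ and $q=\lceil n/b\rceil$. At iteration $k$, each agent draws
$$|S_i^k|=\lceil b\,(1+q/k)\rceil$$
indices uniformly with replacement, independently of the past and of the other agents.

Let $\zeta^2=\frac1m\sum_i\|\nabla f_i(0)-\nabla F(0)\|^2$ and $a_0=\max\{q,\chi\}$.

**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold in some inner-product norm, and that Assumption 3.3 holds. For $K\ge a_0(1+\ln a_0)$, the first $K$ iterations of DstoFW with Sampling Rule A use at most $n+10bK$ IFO calls per agent. The average iterate satisfies
$$
\mathbb E F(\bar x^{K+1})-F^*\le\frac{100\chi L\bar\rho^2}{K}+\frac{2\chi^2\zeta\bar\rho}{K^2}. \tag{6}
$$

**Corollary 3.1.** Consider problem (1) under Assumptions 3.1 and 3.2, with $m\le n$ and $\zeta\le L\bar\rho$. There are universal constants $c,C>0$ such that the following statements hold.

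(1) If $\kappa\ge C\sqrt N$, any gradient-span method that guarantees expected error at most $\epsilon$ has a worst-case expected number of IFO calls, averaged over agents, of at least
$$c\,\sqrt{\frac nm}\;\frac{\kappa}{\log(\kappa/\sqrt N)}.$$

(2) Suppose that Assumption 3.3 holds, $\chi\le\sqrt{n/m}$ and $\kappa\ge\sqrt N\log_2(2n)$. Then DstoFW with Sampling Rule A achieves expected error at most $\epsilon$ with at most $C\sqrt{n/m}\,\kappa$ calls per agent.

**Remark 3.2.** In this regime, the factor $n^{3/4}$ of [1] can be reduced to $\sqrt{n/m}$. Within Definition 2.1, no sampling, momentum or acceleration scheme gains more than a further logarithm. By Remark 3.1, Sarah FW is likewise optimal in this class up to logarithms, for large $\kappa$, in the setting of [6].

**Remark 3.3.** Some restriction is necessary in Theorems 3.1 and 3.2. Sliding [18] uses $\mathcal O(N\sqrt\kappa)$ IFO calls, which is below our lower bound for large $\kappa$. It needs the inner product, whereas (6) holds for all inner products simultaneously. Theorem 3.2 shows that this independence has a polynomial cost.

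## IV. Theoretical analysis

Fix $m,n,B$. Let $t_0=\lfloor4B/N\rfloor+1$, and let $T$ be the power of two with $16t_0\le T<32t_0$. Then $T<128P$. Put
$$\eta=\frac1{2T^2},\qquad \Lambda=1+\log_2T .$$

### A. The hard instance

A point $x$ consists of $T$ blocks
$$x_t=(p_t,z_t,y_t)\in\mathbb R\times\mathbb R^m\times\mathbb R^{m\times n},\qquad t\in[T].$$
We use the same symbol for a coordinate and for the linear form that reads it. Define the linear forms
$$
\ell_t=\sum_{s\ge t}p_s,\qquad \tilde y_{t,i,j}=y_{t,i,j}-\frac1n\sum_{j'=1}^ny_{t,i,j'} .
$$
The sample losses are
$$
f_{i,j}=\frac12\sum_{t=1}^T(p_t-z_{t,i})^2+\sum_{t=1}^T\ell_t\,\tilde y_{t,i,j}-\ell_1. \tag{7}
$$
The second sum averages to zero over $j$, so each $f_i$ is convex.

On one block, define the norms
$$
r(p,z,y)=\max\Big\{|p|,\ \frac2m\|z\|_1,\ \max_{i,j}\big(|z_i|+|y_{i,j}|\big)\Big\},
$$
$$
\nu_t(p,z,y)=(1+t\eta)\,r(p,z,y)+\frac\eta m\|z\|_1 .
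$$
Let $\nu(x)=\sum_t\nu_t(x_t)$ and
$$
\Omega=\{x:\nu(x)\le1\}\ \subseteq\ \Omega_0=\Big\{x:\sum_tr(x_t)\le1\Big\}.
$$

A good solution must spread its weight over many coordinates $p_t$. The variables $y$ will force an agent to read half of its samples, and the variables $z$ will force half of the agents to do so, before the next block becomes available. The terms containing $\eta$ make the argument independent of tie-breaking.

**Lemma 4.1.** Let $x^\circ$ have $z=y=0$ and $p_t=(1-\frac1{2T})/T$ for all $t$. Then $x^\circ\in\Omega$. Every $x\in\Omega_0$ supported on the first $t_0$ blocks satisfies $F(x)-F(x^\circ)\ge1/T$.

*Proof.* We have $\nu(x^\circ)\le(1+\frac1{2T})(1-\frac1{2T})\le1$ and $F(x^\circ)\le1/T-1$.

For the given $x$, write $r_t=r(x_t)$. The mean of the entries of $z_t$ is at most $r_t/2$. Jensen's inequality gives
$$
F(x)\ge\sum_{t\le t_0}\Big[\frac12(p_t-r_t/2)_+^2-p_t\Big]\ge\sum_{t\le t_0}\Big[\frac{r_t^2}8-r_t\Big].
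$$
The second inequality holds because each bracket decreases in $p_t$ on $p_t\le r_t\le1$. With $s=\sum_tr_t\le1$, the last sum is at least $s^2/(8t_0)-s$. This is at least $1/(8t_0)-1\ge2/T-1$. ∎

We next choose the inner product. Put $R^2=2+m/2+2\Lambda\sqrt N$.

**Lemma 4.2.** There is a positive definite quadratic form $Q$ with $Q\le R^2-1$ on $\Omega_0$ such that, everywhere,
$$|f_{i,j}+\ell_1|\le Q\qquad\text{and}\qquad \ell_1^2\le Q .$$

*Proof.* Each $t\in[T]$ lies in $\Lambda$ dyadic intervals of $[T]$. The binary expansion of $T-t+1$ gives a partition $\mathcal D_t$ of $\{t,\dots,T\}$ into at most $\Lambda$ dyadic intervals. For $p,w\in\mathbb R^T$ and a dyadic interval $D$, define
$$
(A_1p)_D=\sum_{s\in D}p_s,\qquad (A_2w)_D=\sum_{t:\,D\in\mathcal D_t}w_t .
$$
Every column of $A_1$ or $A_2$ has squared Euclidean norm at most $\Lambda$. Moreover,
$$
\langle A_1p,A_2w\rangle=\sum_t\ell_t\,w_t. \tag{8}
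$$
The right side of (8) is a nondegenerate bilinear form in $(p,w)$, so $A_2$ is injective. Write $y_{\cdot,i,j}=(y_{t,i,j})_{t\in[T]}$. The form
$$
Q(x)=\sum_t\big(p_t^2+\|z_t\|_2^2\big)+\sqrt N\,\|A_1p\|_2^2+\frac1{\sqrt N}\sum_{i,j}\|A_2y_{\cdot,i,j}\|_2^2
$$
is therefore positive definite.

The first sum in (7) is at most the first sum in $Q$. The coefficients defining $\tilde y_{t,i,j}$ have Euclidean norm at most one, so
$$\|A_2\tilde y_{\cdot,i,j}\|_2^2\le\sum_{j'}\|A_2y_{\cdot,i,j'}\|_2^2 .$$
By (8) and Young's inequality, the absolute value of the second sum in (7) is at most the sum of the last two terms of $Q$. Also $\ell_1=(A_1p)_{[T]}$, which gives $\ell_1^2\le Q$.

Suppose that $x$ is supported on one block and $r(x_t)\le1$. Its coordinates then have absolute value at most one, and $\|z_t\|_2^2\le\|z_t\|_1\le m/2$. Hence $Q(x)\le1+m/2+2\Lambda\sqrt N$. The set $\Omega_0$ is the convex hull of such points, and $Q$ is convex. ∎

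In the norm $\sqrt Q$, every sample is thus $2$-smooth and $\Omega_0$ has diameter at most $2R$. Since $\Lambda\le8\log_2(2P)$, we have $R^2\le18(m+\sqrt N\log_2(2P))$. Together with $T<128P$, this gives
$$
\frac{L\bar\rho^2}{8R^2}\cdot\frac{0.99}T\ \ge\ \mathcal E(B). \tag{9}
$$

### B. Analysis of the oracle calls

We attach a *state* to every sequence of IFO indices. A state consists of a stage $t$ and sets $J_1,\dots,J_m\subseteq[n]$. Write
$$I=\{i:|J_i|>n/2\}.$$
Initially $t=1$ and all $J_i$ are empty. A call to $f_{i,j}$ adds $j$ to $J_i$. If this makes $|I|>m/2$, the stage increases by one and all $J_i$ are emptied.

Thus $|I|\le m/2$ in every state. Completing a stage takes more than $N/4$ calls, so $t\le t_0<T$ after at most $B$ calls.

For each state, define the coordinate subspace
$$
\mathcal U=\{x:\ x_s=0\text{ for }s>t,\quad z_{t,i}=0\text{ for }i\notin I\}.
$$
Let $\mathcal V$ be the span of the following linear forms:

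- (a) all coordinates of the blocks $s<t$, and $\ell_t$;
- (b) $p_t-z_{t,i}+\tilde y_{t,i,j}$, for $i\notin I$ and $j\in J_i$;
- (c) $p_t-z_{t,i}$ and $\tilde y_{t,i,j}$, for $i\in I$ and $j\in[n]$.

**Lemma 4.3.** Suppose that a call to $f_{i,j}$ changes $(\mathcal U,\mathcal V)$ to $(\mathcal U',\mathcal V')$. Then $\mathcal U\subseteq\mathcal U'$ and $\mathcal V\subseteq\mathcal V'$. Moreover, $\nabla f_{i,j}(x)\in\mathcal V'$ for every $x\in\mathcal U$.

*Proof.* The first inclusion is immediate. When an agent joins $I$, its forms (b) are sums of its new forms (c). When the stage increases, $\mathcal V'$ contains all coordinates of block $t$ and the form $\ell_t=p_t+\ell_{t+1}$. This proves the second inclusion.

For $x\in\mathcal U$, the terms of (7) with index above $t$ have zero derivative. Hence
$$
\nabla f_{i,j}(x)=\sum_{s\le t}\Big[(p_s-z_{s,i})(x)\,(p_s-z_{s,i})+\ell_s(x)\,\tilde y_{s,i,j}+\tilde y_{s,i,j}(x)\,\ell_s\Big]-\ell_1 .
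$$
Every $\ell_s$ with $s\le t$ lies in the span of (a), and $\ell_t(x)=p_t(x)$. Modulo that span, the gradient equals
$$
(p_t-z_{t,i})(x)\,(p_t-z_{t,i})+p_t(x)\,\tilde y_{t,i,j}.
$$
If $i\in I$ before the call, this is in the span of (c). Otherwise $z_{t,i}(x)=0$, and it is a multiple of $p_t-z_{t,i}+\tilde y_{t,i,j}$. That form belongs to $\mathcal V'$ whether $i$ stays outside $I$, joins $I$, or ends the stage. ∎

The next lemma is the central step. For every point outside $\mathcal U$, it gives a point of $\mathcal U$ with smaller norm $\nu$ on which all available gradients take the same values.

**Lemma 4.4.** For every state there is a linear map $\Pi$ with values in $\mathcal U$ such that $\varphi(\Pi x)=\varphi(x)$ for all $\varphi\in\mathcal V$, and
$$
\nu(\Pi x)\le\nu(x)-\frac\eta m\sum_{i\notin I}|z_{t,i}|-\frac\eta2\sum_{s>t}r(x_s). \tag{10}
$$

*Proof.* For $i\notin I$, choose $\sigma_i\in\{-1,0,1\}^n$ that equals $-1$ on $J_i$ and has sum zero. This is possible because $|J_i|\le n/2$.

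Obtain the block $x_t'$ from $x_t$ by replacing $(z_{t,i},y_{t,i})$ with $(0,\ y_{t,i}+z_{t,i}\sigma_i)$ for each $i\notin I$. Let $w$ be the block with $p=1$ and
$$
(z_i,y_i)=\begin{cases}(1,0),&i\in I,\\ (0,\sigma_i),&i\notin I.\end{cases}
$$
With $a=\ell_{t+1}(x)$, define
$$
\Pi x=(x_1,\dots,x_{t-1},\ x_t'+aw,\ 0,\dots,0)\in\mathcal U .
$$

The forms (a) are preserved, since $\ell_t(\Pi x)=p_t+a=\ell_t(x)$. A form (b) takes the value
$$(p_t+a)+\tilde y_{t,i,j}-(z_{t,i}+a)$$
at $\Pi x$, which is its value at $x$. For $i\in I$, both $p_t$ and $z_{t,i}$ increase by $a$, while $y_{t,i}$ is unchanged. So the forms (c) are preserved too.

The triangle inequality gives $r(x_t')\le r(x_t)$. Therefore
$$\nu_t(x_t')\le\nu_t(x_t)-\frac\eta m\sum_{i\notin I}|z_{t,i}| .$$
Since $|I|\le m/2$, we have $r(w)=1$ and $\nu_t(w)\le1+t\eta+\eta/2$. Finally,
$$
|a|\le\sum_{s>t}r(x_s),\qquad \sum_{s>t}\nu_s(x_s)\ge(1+t\eta+\eta)\sum_{s>t}r(x_s).
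$$
Combining these estimates with $\nu_t(x_t'+aw)\le\nu_t(x_t')+|a|\nu_t(w)$ proves (10). ∎

**Proof of Theorem 3.1.** Let $\varphi\in\mathcal V$ be nonzero, and let $u$ minimize $\varphi$ over $\Omega$. The origin is an interior point, so $\varphi(u)<0$. If $u\notin\mathcal U$, Lemma 4.4 gives $\varphi(\Pi u)=\varphi(u)$ and $0<\nu(\Pi u)<1$. Then $\Pi u/\nu(\Pi u)$ is feasible and has a smaller value, which is impossible. Hence *every* minimizer belongs to $\mathcal U$.

By this observation, Lemma 4.3 and induction over the calls, all LO answers belong to the current $\mathcal U$ and all gradients to the current $\mathcal V$. After at most $B$ IFO calls, the output is therefore supported on the first $t_0$ blocks. Lemma 4.1 shows that its error is at least $1/T$.

In the norm $\sqrt Q$, the samples are $2$-smooth and the diameter is at most $2R$. The sample gradients equal $-\ell_1$ at the origin and have norm at most $1+2R\le4R$ on $\Omega$.

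Make a linear change of variables that turns $\frac{\bar\rho}{2R}\sqrt Q$ into the standard Euclidean norm, and multiply the losses by $L\bar\rho^2/(8R^2)$. Points transform by an invertible matrix, and gradients by a positive multiple of its inverse transpose. Linear combinations and LO minimizers are preserved, so gradient-span runs on the two instances correspond. The claim follows from (9). The dimension is $T(1+m+N)\le384(N+B)$. ∎

**Remark 4.1.** The tail sums in (7) are essential. If $\tilde y_{t,i,j}$ were multiplied by $p_t$, differences of gradients at points with different $y_t$ would reveal the form $p_t$. This form separates block $t$ from later blocks, whereas $\ell_t$ does not. The logarithm in (5) is the cost of the factorization (8).

### C. Arbitrary algorithms on the $l_1$ ball

We assign a random point of the previous instance to each vertex of the $l_1$ ball. The assignment makes every point outside $\mathcal U$ much rarer than its image under $\Pi$.

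**Proof of Theorem 3.2.** We work with the unscaled losses (7), adjusting $\delta$ for the final scaling. We choose a rounding width $h$, a parameter $\beta$ and the dimension $d$, in this order.

*Step 1: the random instance.* Let $\mathcal X$ be the finite set of integer points of $\Omega_0$ supported on at most one block. Their coordinates lie in $\{-1,0,1\}$. The formula for $\Pi$ shows that $\Pi\mathcal X\subseteq\mathcal X$ in every state. By (10),
$$\nu(\Pi x)\le\nu(x)-\frac{\eta}{2m}\qquad\text{for }x\in\mathcal X\setminus\mathcal U .$$

Let $\mu$ be the probability distribution on $\mathcal X$ proportional to $e^{-\beta\nu(x)}$. Fix a state, and partition $\mathcal X$ according to the values of the forms in $\mathcal V$. Each class $\mathcal C$ is invariant under $\Pi$. Thus each $x\in\mathcal C\setminus\mathcal U$ has $\mu(x)\le e^{-\beta\eta/(2m)}\mu(\mathcal C)$. It follows that
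$$
\mu(\mathcal X\setminus\mathcal U\mid\mathcal C)\le\tau:=|\mathcal X|\,e^{-\beta\eta/(2m)}. \tag{11}
$$

Let $M$ have $d$ independent columns $M_c\sim\mu$. For $\omega\in\mathbb R^d$, define
$$
\hat f_{i,j}(\omega)=f_{i,j}(M\omega),\qquad \|\omega\|^2=Q(M\omega)+\|\omega\|_2^2 .
$$
If $\|\omega\|_1\le1$, then $M\omega\in\Omega_0$. By Lemma 4.2, the $l_1$ ball has diameter at most $2R$ in this norm and each $\hat f_{i,j}$ is $2$-smooth. The local functions remain convex.

*Step 2: the oracle.* On a query $(i,j,\omega)$, round each coordinate of $M\omega$ to a nearest multiple of $h$, using a fixed rule for ties. Call the result $\xi$, and return
$$\big(f_{i,j}(\xi),\ \nabla f_{i,j}(\xi)\circ M\big).$$
Choose $h$ so small that this oracle is $\delta$-accurate, and that $|F(x)-F(x')|\le0.01/T$ whenever $x,x'\in\Omega_0$ and $\|x-x'\|_\infty\le h$. This choice is independent of $\beta$ and $d$, because $\Omega_0$ is compact and all columns belong to $\mathcal X$.

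*Step 3: a union bound.* A *record* is a sequence of at most $B$ triples $(i,j,\xi)$, where each $\xi$ is the rounding of a point of $\Omega_0$. The number $\Gamma$ of records is finite and independent of $\beta$ and $d$. Call a record *regular* if each $\xi$ belongs to the space $\mathcal U$ of the state just before that call.

Fix the algorithm's random seed and a regular record with final spaces $(\mathcal U,\mathcal V)$. Feed the algorithm the answers determined by this record and by $M$. Let $\omega$ be its next query point or its output, taking $\omega=0$ if it produces no feasible point.

By Lemma 4.3, the vector $\omega$ depends on $M$ only through the values of the forms in $\mathcal V$ on the columns. The columns are independent, so (11) yields
$$
\mathbb E\sum_{c:\,M_c\notin\mathcal U}|\omega_c|\le\tau .
$$
Choose $\beta$ so that $2\Gamma\tau/h\le0.05$. By Markov's inequality and a union bound, with probability at least $0.95$ we have
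$$
\sum_{c:\,M_c\notin\mathcal U}|\omega_c|<h/2\quad\text{for every regular record.} \tag{12}
$$
Now choose $d$ so large that every point of $\mathcal X$ occurs as a column with probability at least $0.95$.

*Step 4: the actual run.* Suppose that both events hold. The empty record is regular. If the actual record is regular so far, (12) shows that at the next query every coordinate of $M\omega$ outside $\mathcal U$ rounds to zero. So the record remains regular throughout the run.

Apply (12) to the output $\hat\omega$. The point $M\hat\omega$ is within $h/2$, in the maximum norm, of
$$\sum_{c:\,M_c\in\mathcal U}\hat\omega_cM_c\in\mathcal U\cap\Omega_0 .$$
Lemma 4.1 gives $F(M\hat\omega)-F(x^\circ)\ge0.99/T$. The unit vectors along the coordinates $p_t$ all occur as columns, so $x^\circ$ is the image of a feasible point.

For every seed, the error is therefore at least $0.99/T$ with probability at least $0.9$ over $M$. Averaging gives one matrix $M$ for which the same holds over the seed. Rescaling the norm and the losses, and applying (9), completes the proof. ∎

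### D. Convergence rate analysis

For a collection $\mathbf x=(x_1,\dots,x_m)$, write $\|\mathbf x\|^2=\frac1m\sum_i\|x_i\|^2$. Let $\bar x$ be its average and put $\mathbf x_\perp=(x_i-\bar x)_i$. Define
$$\boldsymbol\Delta^k=\mathbf x^{k+1}-\mathbf x^k,\qquad e_i^k=v_i^k-\nabla f_i(x_i^k).$$
The next two lemmas assume the setting of Theorem 3.3. They are proved in the Appendix.

**Lemma 4.5.** For all $k,K\ge1$, on every sample path,
$$
k\|\mathbf x_\perp^k\|\le2\chi\bar\rho,\qquad \sum_{t\le K}t^2\|\boldsymbol\Delta^t\|^2\le16K\bar\rho^2 .
$$

**Lemma 4.6.** For $K\ge a_0(1+\ln a_0)$,
$$
\sum_{k\le K}k\,\mathbb E\|\bar e^k\|\le7KL\bar\rho\sqrt{\frac q{mb}},\qquad
\sum_{k\le K}k\,\mathbb E\|\mathbf d_\perp^k\|\le\chi^2\zeta+36\chi KL\bar\rho .
$$

**Proof of Theorem 3.3.** Averaging (4) gives $\bar d^k=\bar v^k$. Hence
$$
\varepsilon_k:=\frac1m\sum_i\|d_i^k-\nabla F(\bar x^k)\|\le\|\mathbf d_\perp^k\|+\|\bar e^k\|+L\|\mathbf x_\perp^k\| .
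$$
Let $x^*$ be a minimizer and put $h_k=F(\bar x^k)-F^*$. Convexity and $\langle d_i^k,u_i^k-x^*\rangle\le0$ imply
$$
\langle\nabla F(\bar x^k),\bar u^k-\bar x^k\rangle\le-h_k+\bar\rho\,\varepsilon_k. \tag{13}
$$
Since $\bar x^{k+1}=\bar x^k+\gamma_k(\bar u^k-\bar x^k)$, smoothness gives
$$
h_{k+1}\le(1-\gamma_k)h_k+\gamma_k\bar\rho\,\varepsilon_k+\tfrac12\gamma_k^2L\bar\rho^2 .
$$
Multiply by $k(k+1)/2$, sum over $k\le K$, and apply Lemmas 4.5 and 4.6. This yields
$$
\frac{K(K+1)}2\,\mathbb Eh_{K+1}\le KL\bar\rho^2\Big(1+38\chi+7\sqrt{\frac q{mb}}\Big)+\chi^2\zeta\bar\rho .
$$
We have $b\le n$, so $q\le2n/b$ and $q/(mb)\le2\chi^2$. This proves (6).

By (14) in the Appendix, $\sum_{k\le K}|S_i^k|\le K+3bK$. The number of calls per agent is at most
$$n+n(K+1)/q+2(K+3bK)\le n+10bK .\qquad∎$$

**Remark 4.2.** The upper bound tolerates the inexact oracle of Theorem 3.2. Errors of size $\delta$ change each coordinate of $d_i^k$ by $\mathcal O(K^2\delta)$, relative to exact evaluation at the same iterates. The proof uses optimality of $u_i^k$ only in (13). On the unit $l_1$ ball, (6) therefore increases by $\mathcal O(K^2\delta)$.

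**Proof of Corollary 3.1.** (1) Suppose that the method makes at most $B_0$ calls in expectation on every instance. Use Theorem 3.1 with $B=\lceil2B_0\rceil$. This instance has $\zeta=0$. With probability at least $1/2$ the run uses at most $B$ calls, so $\epsilon\ge\mathcal E(B)/2$. Since $m\le\sqrt N$,
$$P\log_2(2P)\ge\frac{\kappa}{80000\sqrt N}.$$
For sufficiently large $C$, this implies $P\ge3$ and
$$P=\Omega\Big(\frac{\kappa}{\sqrt N\log(\kappa/\sqrt N)}\Big).$$
Finally, $B_0\ge(N(P-1)-1)/2\ge NP/6$. Dividing by $m$ proves the claim.

(2) Take $K=\lceil a_0(1+\ln a_0)+200\chi\kappa\rceil$. Since $\zeta\le L\bar\rho$ and $\kappa\ge1$, the right side of (6) is at most $\epsilon$. We have $bq\le2n$, $q\le n$ and $b\chi\le2\sqrt{n/m}$. Thus
$$
n+10bK=\mathcal O\big(n\log(2n)+\sqrt{n/m}\,\kappa\big)=\mathcal O\big(\sqrt{n/m}\,\kappa\big).\qquad∎
$$

## V. Conclusion

For convex local functions with smooth, possibly non-convex samples, $m\le n$ and small $\epsilon$, gradient-span Frank–Wolfe methods need $\sqrt{n/m}\,L\bar\rho^2/\epsilon$ sample gradients per agent, up to one logarithm. DstoFW reaches this order on sufficiently well-connected networks after a change of sampling rule. Any further polynomial improvement must leave the gradient-span class.

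We have not determined whether the logarithm can be removed. The lower bounds use indefinite samples, so they do not apply to the smaller class in which every sample is convex. For $m>n$ with convex local functions, Theorem 3.1 remains valid, but we have not matched it. Theorem 3.2 needs a very large dimension and a positive oracle tolerance, and we have not proved it for exact oracles.

## VI. Appendix

### A. Proof of Lemma 4.5

Put $\mathbf y^k=k\mathbf x_\perp^k$ and $W_k=(1-1/k)W$. From (2),
$$
\mathbf y^1=0,\qquad \mathbf y^{k+1}=W_k\mathbf y^k+2\mathbf u_\perp^k,\qquad \|\mathbf u_\perp^k\|\le\bar\rho .
$$
Thus $\|\mathbf y^{k+1}\|\le\lambda\|\mathbf y^k\|+2\bar\rho$, which proves the first claim.

Let $H_k=\mathrm{Id}-W_k$. Assumption 3.3 gives $0\preceq H_{k+1}\preceq H_k\preceq\mathrm{Id}$. Set $\mathbf s=\mathbf y^{k+1}-\mathbf y^k=2\mathbf u_\perp^k-H_k\mathbf y^k$. Then
$$
\begin{aligned}
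\langle\mathbf y^{k+1},H_{k+1}\mathbf y^{k+1}\rangle-\langle\mathbf y^k,H_k\mathbf y^k\rangle
&\le2\langle H_k\mathbf y^k,\mathbf s\rangle+\|\mathbf s\|^2\\
&=4\|\mathbf u_\perp^k\|^2-\|H_k\mathbf y^k\|^2 .
\end{aligned}
$$
Summing gives $\sum_{k\le K}\|H_k\mathbf y^k\|^2\le4K\bar\rho^2$.

Diagonalizing $W$ shows that $\|(\mathrm{Id}-W)\mathbf y^k\|\le\|H_k\mathbf y^k\|$. Moreover,
$$
k\boldsymbol\Delta^k=-(\mathrm{Id}-W)\mathbf y^k+k\gamma_k(\mathbf u^k-W\mathbf x^k),
$$
and the last term has norm at most $2\bar\rho$. Hence $k^2\|\boldsymbol\Delta^k\|^2\le2\|H_k\mathbf y^k\|^2+8\bar\rho^2$. Summing proves the second claim. ∎

### B. Proof of Lemma 4.6

For $a\ge1$, let $\Phi_a(K)=\sum_{t\le K}(1+a/t)$. We always have $\Phi_a(K)\le2aK$. Splitting the sum at $t=a$ also gives
$$
\Phi_a(K)\le2K+a(1+\ln a)\le3K\qquad\text{if }K\ge a(1+\ln a). \tag{14}
$$
Summation by parts shows that, for $c_t\ge0$,
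$$
\sum_{t\le K}c_t\le AK\ \text{ for all }K
\quad\Longrightarrow\quad
\sum_{t\le K}\Big(1+\frac at\Big)c_t\le A\,\Phi_a(K). \tag{15}
$$

Let $\pi(k)\le k$ be the last index at which the full local gradients were computed. Then $e_i^k$ is the sum of the centered sampling errors of steps $t=\pi(k),\dots,k-1$. These errors are martingale differences and are conditionally independent across agents. Therefore
$$
m\,\mathbb E\|\bar e^k\|^2=\mathbb E\|\mathbf e^k\|^2\le L^2\sum_{t=\pi(k)}^{k-1}\frac{\mathbb E\|\boldsymbol\Delta^t\|^2}{b(1+q/t)} .
$$
Each $t$ in this sum satisfies $k\le t+q$, so
$$
k^2\,\mathbb E\|\mathbf e^k\|^2\le\frac{L^2}b\sum_{t=\pi(k)}^{k-1}\Big(1+\frac qt\Big)t^2\,\mathbb E\|\boldsymbol\Delta^t\|^2. \tag{16}
$$
Each $t$ occurs for at most $q$ values of $k$. Lemma 4.5 and (15) give
$$
\sum_{k\le K}k^2\,\mathbb E\|\bar e^k\|^2\le16L^2\bar\rho^2\,\frac q{mb}\,\Phi_q(K).
$$
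The first claim follows from (14) and the Cauchy–Schwarz inequality.

For the second claim, let $\mathcal K=\{k:q\text{ divides }k+1\}$. The variance reduction step gives
$$
\|\mathbf v^{k+1}-\mathbf v^k\|\le L\|\boldsymbol\Delta^k\|+\mathbf 1_{\{k\in\mathcal K\}}\|\mathbf e^k\| .
$$
For every $K\ge1$, at most $2K/q$ members of $\mathcal K$ lie in $[K]$. Their summation ranges in (16) are disjoint. Hence
$$
\sum_{k\in\mathcal K\cap[K]}k\,\mathbb E\|\mathbf e^k\|\le\Big(\frac{2K}q\cdot16L^2\bar\rho^2\,\Phi_q(K)\Big)^{1/2}\le8KL\bar\rho .
$$
Lemma 4.5 also gives $\sum_{k\le K}k\|\boldsymbol\Delta^k\|\le4K\bar\rho$. Consequently,
$$
\sum_{k\le K}k\,\mathbb E\|\mathbf v^{k+1}-\mathbf v^k\|\le12KL\bar\rho\qquad\text{for all }K\ge1. \tag{17}
$$

Unrolling (4) yields
$$
\|\mathbf d_\perp^k\|\le\lambda^{k-1}\zeta+\sum_{t<k}\lambda^{k-t}\|\mathbf v^{t+1}-\mathbf v^t\| .
$$
We have $\sum_{k\ge1}k\lambda^{k-1}=\chi^2$ and $\sum_{k>t}k\lambda^{k-t}\le\chi t(1+\chi/t)$. By (15) and (17),
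$$
\sum_{k\le K}k\,\mathbb E\|\mathbf d_\perp^k\|\le\chi^2\zeta+12\chi L\bar\rho\,\Phi_\chi(K).
$$
Applying (14) completes the proof. ∎
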